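# A short proof of the mirror correction for variable selection without shrinkage

Claude

*Autonomous unpublished manuscript*

**Abstract**

Selecting the largest observations makes Mallows' $C_p$ too optimistic. Jansen (2014) corrects the criterion by computing this bias as if the signal were zero. His main result bounds the error of the substitution by a vanishing fraction of the prediction error, uniformly over all signals. This paper proves that bound in two short steps, with an explicit rate. The key observation is that a large component contributes to the error of the substitution only when it is badly estimated. The tail condition used here is weaker than the one used in the original proof, and for unimodal errors it is necessary as well as sufficient. An exponential upper bound on the density, even with a vanishing derivative, is shown to be insufficient. The same two steps give the corresponding result for a fixed model size.

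**Key words and phrases**

Degrees of freedom, Hard thresholding, Mallows' $C_p$, Mirror effect, Sparsity.

## 1 Introduction

This paper gives a short justification of the mirror correction of Jansen (2014). The criterion of Mallows (1973) charges each selected variable one degree of freedom. When the data choose the variables, the appropriate charge is given by the generalized degrees of freedom of Ye (1998). For hard thresholding with normal errors these have a closed form (Mazumder et al., 2011; Deledalle et al., 2013; Tibshirani, 2015), and Mikkelsen and Hansen (2018) treat other discontinuous estimators. The closed form involves the unknown signal, which Jansen (2014) replaces by zero. His approach has been developed for generalized cross validation (Jansen, 2015), groups (Marquis and Jansen, 2022), and trees and graphs (Jansen, 2023).

The main result behind the replacement is Proposition 1 of Jansen (2014). The only earlier proof known to us is the original one. It follows a component through five regimes relative to the threshold, with a separate limit calculation in each. The proof in Appendix A splits once, at half the threshold. Below that point, the error is an integral over a short interval, bounded by the geometric mean of two terms of the risk. Above it, the error is an expectation over the event of a large loss, so the inequalities of Hölder and Chebyshev apply. Neither step requires a derivative or an auxiliary lemma.

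One hypothesis needs care. The original statement asks for an exponentially decaying error density whose derivative has a limit, without defining exponential decay. If this means that the density has an exact exponential rate, or that its derivative decays exponentially too, then our result contains the original one. If it means only an upper bound on the density, the original statement is false, as Appendix C shows. For unimodal errors, our proof covers every density with a finite third moment for which the conclusion is true.

Section 3 treats Lemmas 1 and 2 of Jansen (2014), the analogues for a fixed model size. The componentwise limit in Lemma 1 is proved under fewer conditions. Its averaged form and Lemma 2 require corrections, which we state and support by counterexamples. These three results keep their original numbers.

Several ingredients come from Jansen (2014): the reduction to one component, the use of the loss from a discarded component, and, in Appendix B, the expansion at zero and the order statistic with its Beta variance. Our lower bound $E\min(b^2,\varepsilon^2)$ for the risk is a variant of the ideal risk of Donoho and Johnstone (1994).

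## 2 Mirror correction at a fixed threshold

### 2.1 Bias of the criterion

Let $Y_i=\beta_i+\varepsilon_i$ for $i=1,\ldots,n$, where the errors are copies of a variable $\varepsilon$ with symmetric density $f$ and variance $\sigma^2$. Hard thresholding gives $\widehat\beta_i=Y_iI(|Y_i|>\lambda)$. For a component with value $b$, the estimation error and the risk are

$$
W=\begin{cases}\varepsilon,&|b+\varepsilon|>\lambda,\\-b,&|b+\varepsilon|\le\lambda,\end{cases}
\qquad r(\lambda,b)=E(W^2).
$$

The prediction error is $\mathrm{PE}(\widehat{\boldsymbol\beta}^H_\lambda)=n^{-1}\sum_i r(\lambda,\beta_i)$. With $V(u)=\int_u^\infty e^2f(e)\,de$, symmetry gives

$$
r(\lambda,b)=b^2P(|b+\varepsilon|\le\lambda)+V(\lambda-b)+V(\lambda+b). \tag{1}
$$

Put $s(y)=I(y>\lambda)-I(y<-\lambda)$, and define

$$
\kappa(\lambda,b)=E\{\varepsilon\,s(b+\varepsilon)\},\qquad
\kappa(\lambda,\boldsymbol\beta)=\frac1n\sum_{i=1}^n\kappa(\lambda,\beta_i).
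$$

Hard thresholding equals soft thresholding plus $\lambda s$. For normal errors, the identity of Stein (1981), applied to the soft part, therefore yields

$$
\mathrm{PE}(\widehat{\boldsymbol\beta}^H_\lambda)
=E\left(\frac{\mathrm{SS_E}}n+\frac{2N_1}n\sigma^2-\sigma^2\right)+2\lambda\kappa(\lambda,\boldsymbol\beta), \tag{2}
$$

where $\mathrm{SS_E}$ is the residual sum of squares and $N_1$ counts the selected variables. The mirror correction replaces the last term by $2\lambda\kappa(\lambda,0)$. For normal errors with density $\phi_\sigma$, this equals $4\sigma^2\lambda\phi_\sigma(\lambda)$.

### 2.2 The tail condition

**Assumption 1** *The moment $E|\varepsilon|^3$ is finite, and there is a non-increasing function $\eta(u)\to0$ such that, for all large $u$,*

$$
u^2f(u)\le\eta(u)V(u)^{1/2}.
$$

A density satisfying $f(u)\le Ce^{-a|u|}$ for some $a>0$ meets Assumption 1 in each of the following cases.

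1. *The density has an exact rate*, $-\log f(u)\sim a'u^\gamma$ with $a',\gamma>0$. For large $u$ we have $V(u)\ge\int_u^{u+1}f$, so $u^2f(u)V(u)^{-1/2}\le\exp[-\{a'/2+o(1)\}u^\gamma]$.

2. *The limit $u\{uf(u)\}'\to0$ holds.* Then $h(u)=u^2f(u)$ satisfies $h'(u)\to0$, and
$$
h(u)^2=-2\int_u^\infty hh'\le2V(u)\sup_{e\ge u}|h'(e)|.
$$

3. *The derivative $f'$ is exponentially bounded, or $|f''|\le M$.* The first alternative implies case 2. The second implies the first, through
$$
f'(u)^2\le2Mf(u). \tag{3}
$$
This classical inequality (Glaeser, 1963) holds because $f(u)+xf'(u)+Mx^2/2\ge f(u+x)\ge0$ for all $x$.

Case 2 is the property used in the original proof. Lemma 5 in the supplement to Jansen (2014) derives it from a converse of l'Hôpital's rule, which is not valid in general.

### 2.3 Replacing the signal by zero

**Proposition 1** *Under Assumption 1, there is a $\lambda_0$, depending only on $f$, such that for all $\lambda\ge\lambda_0$, all $n$ and all $\boldsymbol\beta\in\mathbb R^n$,*

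$$
\lambda\,|\kappa(\lambda,\boldsymbol\beta)-\kappa(\lambda,0)|\le c(\lambda)\,\mathrm{PE}(\widehat{\boldsymbol\beta}^H_\lambda),
\qquad\lim_{\lambda\to\infty}c(\lambda)=0. \tag{4}
$$

*One can take*

$$
c(\lambda)=\max\left\{4\eta(\lambda/2),\ \left(\frac{32E|\varepsilon|^3}{\sigma^2\lambda}\right)^{1/3}\right\}.
$$

Appendix A contains the proof. By (2), the corrected criterion for normal errors has relative bias at most $2c(\lambda)$, whatever the signal.

The following converse, proved in Appendix C, shows that the tail condition costs no generality for unimodal errors. It plays no part in the proof of Proposition 1.

**Proposition 2** *Let $f$ be symmetric and unimodal, with a finite third moment. If (4) holds for some function $c$, then Assumption 1 holds. Moreover, (4) fails for some smooth, symmetric, unimodal density with $f(u)\le Ce^{-|u|}$ and $f'(u)\to0$.*

## 3 Mirror correction at a fixed model size

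### 3.1 A random model for the signal

Take $n$ independent copies of $Y_n=\beta_n+\varepsilon$, where $\beta_n$ and $\varepsilon$ are independent and symmetric, and $\varepsilon$ is unimodal with unbounded support. Write $f_n$ for the density of $Y_n$. We select the $n_1\ge1$ observations of largest magnitude, where $n_1/n\to0$, and put $n_0=n-n_1$. Jansen (2014) works with four conditions:

1. $f''$ is bounded;
2. $f(u)\le Ce^{-a|u|}$ for some $a>0$, which is the weakest reading of exponential decay;
3. $\log f(u)/\log f_n(u)\to\infty$ as $|u|\to\infty$;
4. for some $p^*>0$ and each $\delta>0$, $P(|\beta_n|<\delta)\ge p^*$ for all large $n$.

Fix one observation, and let $T$ be the $n_0$th smallest magnitude among the others. This observation is selected on the event $S'=\{|Y_n|>T\}$. With $p(v)=P(|v+\varepsilon|\le T)$, a component of value $v$ contributes

$$
\begin{aligned}
t(n_1,v)&=E\{(\sigma^2-\varepsilon^2)I(|v+\varepsilon|\le T)\},\\
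r(n_1,v)&=v^2p(v)+E\{\varepsilon^2I(|v+\varepsilon|>T)\}
\end{aligned}
$$

to the mirror effect $m(n_1)=E\,t(n_1,\beta_n)$ and to the prediction error $\mathrm{PE}(n_1)=E\,r(n_1,\beta_n)$.

Equation (13) of Jansen (2014) has $E(\varepsilon^2\mid S')\{1-p(v)\}$ as the second term of $r(n_1,v)$. The two versions have the same average, and everything below holds for both.

### 3.2 Approximation by a threshold expression

**Lemma 1** *Under conditions 1 and 2,*

$$
\lim_{n\to\infty}\ \sup_{v\in\mathbb R}\frac{|t(n_1,v)-t(n_1,0)|}{r(n_1,v)}=0. \tag{5}
$$

*Consequently, $m(n_1)-t(n_1,0)=o\{\mathrm{PE}(n_1)\}$.*

To replace $T$ by a fixed threshold, define $\lambda_n$ by $P(|Y_n|>\lambda_n)=n_1/n$, and put

$$
\tau(\lambda)=\int_{-\lambda}^{\lambda}(\sigma^2-u^2)f(u)\,du,
\qquad \rho_n(u)=\frac{|\sigma^2-u^2|f(u)}{f_n(u)}.
$$

**Lemma 2** *Assume conditions 1, 2 and 4, and any one of the following:*

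*(a) $n_1\to\infty$ and $\rho_n(u)$ is bounded uniformly in $n$ and $u$;*

*(b) $n_1/\log^4n\to\infty$;*

*(c) the limit in condition 3 is uniform in $n$.*

*Then $m(n_1)-\tau(\lambda_n)=o\{\mathrm{PE}(n_1)\}$.*

Both lemmas are proved in Appendix B. They correct the original statements in two respects. First, the error in the average $m(n_1)$ is compared with the average risk, rather than with the risk at an arbitrary value $v$. Second, condition 3 for each separate $n$ does not suffice in Lemma 2; the original argument uses (a). Appendix C gives a counterexample for each point.

# Appendices

## A Proof of Proposition 1

By averaging over components and by symmetry, it suffices to treat one component $b\ge0$. Write $r=r(\lambda,b)$ and

$$
D=\kappa(\lambda,b)-\kappa(\lambda,0)=E[\varepsilon\{s(b+\varepsilon)-s(\varepsilon)\}].
$$

Take $\lambda$ so large that Assumption 1 applies on $[\lambda/2,\infty)$, that $P(|\varepsilon|\le\lambda/2)\ge1/2$, and that $E\min(\lambda^2/4,\varepsilon^2)\ge\sigma^2/2$.

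*Suppose that $b\le\lambda/2$.* By (1), $b^2+V(\lambda-b)\le2r$. By symmetry of $f$,

$$
D=\int_{\lambda-b}^{\lambda}uf(u)\,du-\int_{\lambda}^{\lambda+b}uf(u)\,du. \tag{6}
$$

Since $\lambda\le2u$ in both integrals, Assumption 1 and the inequality $2xy\le x^2+y^2$ give

$$
\lambda|D|\le2\int_{\lambda-b}^{\lambda+b}u^2f(u)\,du
\le4\eta(\lambda/2)\,b\,V(\lambda-b)^{1/2}\le4\eta(\lambda/2)\,r.
$$

*Suppose that $b>\lambda/2$.* Then $r\ge E\min(b^2,\varepsilon^2)\ge\sigma^2/2$. As $E\varepsilon=0$ and $s$ is non-decreasing,

$$
D=E(\varepsilon J),\qquad J=s(b+\varepsilon)-s(\varepsilon)-1\in\{-1,0,1\}.
$$

If $|W|<\lambda/2$, the component is selected and $|\varepsilon|<\lambda/2$. Then $s(b+\varepsilon)=1$ and $s(\varepsilon)=0$, so $J=0$. The inequalities of Hölder and Chebyshev now give

$$
(\lambda|D|)^3\le\lambda^3E|\varepsilon|^3\,P(|W|\ge\lambda/2)^2
\le\frac{16E|\varepsilon|^3}{\lambda}\,r^2
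\le\frac{32E|\varepsilon|^3}{\sigma^2\lambda}\,r^3. \qquad\square
$$

## B Proofs of Lemmas 1 and 2

### B.1 Proof of Lemma 1

Put $G_n(x)=P(|Y_n|>x)$. The variable $U=G_n(T)$ is a uniform order statistic with the $\mathrm{Beta}(n_1,n_0)$ distribution, so

$$
E(U)=n_1/n,\qquad\mathrm{var}(U)\le n_1/n^2. \tag{7}
$$

For fixed $L>0$, symmetry of $\varepsilon$ gives $G_n(L)\ge P(\varepsilon>L)>0$. Hence $\lambda_n\to\infty$ and, by Markov's inequality, $T\to\infty$ in probability.

Both versions of $r=r(n_1,v)$ satisfy

$$
r\ge v^2p(v),\qquad r\ge\tfrac12E\min(v^2,\varepsilon^2). \tag{8}
$$

For the first version this is immediate. For the second it follows from

$$
E(\varepsilon^2\mid S')\ge\sigma^2/2. \tag{9}
$$

To verify (9), condition on $\beta_n$ and $T$. The event $S'$ is contained in $B=\{|\varepsilon|>T-|\beta_n|\}$, and on $B$ it occurs for at least one of the two signs of $\varepsilon$. Thus, conditionally,

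$$
E\{\varepsilon^2I(S')\}\ge\tfrac12E\{\varepsilon^2I(B)\}\ge\tfrac12\sigma^2P(B)\ge\tfrac12\sigma^2P(S'),
$$

and averaging gives (9).

Let $H(x)=\int_0^x(\sigma^2-u^2)f(u)\,du$, so that $t(n_1,v)=E\{H(T-v)+H(T+v)\}$. By condition 2 and (3), both $H$ and $H''$ are bounded and vanish at infinity. Fix $K$ so large that $E\min(K^2,\varepsilon^2)\ge\sigma^2/2$.

*Suppose that $|v|\le K$.* Then (8) gives $r\ge v^2\sigma^2/(4K^2)$. By Taylor's theorem and bounded convergence,

$$
|t(n_1,v)-t(n_1,0)|\le v^2E\sup_{x\ge T-K}|H''(x)|=o(1)\,r,
$$

uniformly in these $v$.

*Suppose that $|v|>K$.* Then (8) gives $r\ge\sigma^2/4$ and $p(v)\le r/K^2$. With $\omega^2=\mathrm{var}(\varepsilon^2)$, the Cauchy–Schwarz inequality yields

$$
|t(n_1,v)|\le\omega\,p(v)^{1/2}\le\frac{2\omega}{\sigma K}\,r,
$$

while $t(n_1,0)=2EH(T)\to0$.

The upper limit in (5) is therefore at most $2\omega/(\sigma K)$, and $K$ is arbitrarily large. Averaging over $v=\beta_n$ gives the last assertion. $\square$

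### B.2 Proof of Lemma 2

We have $t(n_1,0)=E\tau(T)$, and (9) gives $\mathrm{PE}(n_1)\ge\sigma^2n_1/(2n)$. In view of Lemma 1, it suffices to prove that $R_n=E|\tau(T)-\tau(\lambda_n)|$ is $o(n_1/n)$. If $\mathcal I$ is the interval between $T$ and $\lambda_n$, then

$$
|\tau(T)-\tau(\lambda_n)|\le2\int_{\mathcal I}\rho_nf_n,
\qquad 2\int_{\mathcal I}f_n=|U-n_1/n|. \tag{10}
$$

Under (a), equations (7) and (10) give $R_n=O(n_1^{1/2}/n)$, as in Jansen (2014).

For the other cases, condition 4 and unimodality give, for large $n$ and $u\ge0$,

$$
f_n(u)\ge P(0\le\beta_n<1)\,f\{\max(u,1)\}\ge\frac{p^*f(1)}{2f(0)}f(u).
$$

Hence $\rho_n(u)\le C'(1+u^2)$.

Under (b), choose $A$ so that $\int_{A\log n}^\infty|\sigma^2-u^2|f(u)\,du=O(1/n)$. Splitting the first integral in (10) at $A\log n$ gives $R_n=O(n_1^{1/2}n^{-1}\log^2n)=o(n_1/n)$.

Under (c), $f_n\ge f^{1/2}$ beyond a point independent of $n$. For large $n$, all $\rho_n$ are thus dominated on $[0,\infty)$ by one bounded, non-increasing function $\rho$ that tends to zero. By the Cauchy–Schwarz inequality and bounded convergence,

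$$
R_n\le[E\rho^2\{\min(T,\lambda_n)\}]^{1/2}\,n_1^{1/2}/n=o(n_1/n).\qquad\square
$$

## C The role of the assumptions

### C.1 Proof of Proposition 2

If Assumption 1 fails, there are $\delta>0$ and arbitrarily large $\lambda$ with $\lambda^2f(\lambda)>\delta V(\lambda)^{1/2}$. By unimodality, $f$ and $V$ are then positive everywhere. Along these $\lambda$, take $b=4V(\lambda)^{1/2}/\delta$, which tends to zero. Eventually,

$$
Q=\int_{\lambda-b}^{\lambda}u^2f(u)\,du\ge\tfrac12b\lambda^2f(\lambda)\ge2V(\lambda).
$$

Equations (6) and (1) give

$$
\lambda D\ge Q-V(\lambda)\ge Q/2,\qquad
r(\lambda,b)\le b^2+Q+2V(\lambda)\le(8\delta^{-2}+2)Q.
$$

So (4) fails, already for $n=1$.

For the example, let $\psi$ be smooth and non-increasing, equal to one on $(-\infty,0]$ and to zero on $[1,\infty)$. With $h_k=\exp(-3^k)$ and a normalizing constant $c_0$, put

$$
f(u)=c_0\sum_{k\ge1}h_k\,\psi\left(\frac{|u|-k}{kh_k}\right).
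$$

This density is smooth, symmetric and unimodal. On $[k,k+1]$, the terms before the $k$th vanish and those after it are constant, so $f=O(h_k)$ and $f'=O(1/k)$ there. Thus $f(u)\le Ce^{-|u|}$ and $f'(u)\to0$. However, $f(k)\ge c_0h_k$, whereas

$$
V(k)\le c_0k(k+1)^2h_k^2+c_0\sum_{j>k}(j+1)^3h_j=O(k^3h_k^2).
$$

Therefore $k^2f(k)V(k)^{-1/2}\to\infty$. Assumption 1 fails, and so does (4). $\square$

### C.2 The two corrections in Section 3

Both examples have standard normal errors and satisfy conditions 1–4.

**Remark 1** *The error in $m(n_1)$ need not be small compared with $r(n_1,0)$.*

Let $\beta_n$ be zero with probability $1/2$ and standard Laplace otherwise, so that $G=G_n$ does not depend on $n$. For an even polynomial $w$, dominated convergence gives

$$
e^\lambda E\{w(\varepsilon)I(|Y_n|>\lambda)\}\to\tfrac12e^{1/2}E\,w(\varepsilon+1).
$$

Hence $E\{(\varepsilon^2-1)I(|Y_n|>\lambda)\}\sim G(\lambda)$, while $\tau(\lambda)$, $V(\lambda)$ and $P(|\varepsilon|>\lambda)$ are $o\{G(\lambda)\}$.

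If $g$ is bounded and $g(\lambda)/G(\lambda)\to\ell$, then $Eg(T)=\{\ell+o(1)\}n_1/n$. This follows from the Cauchy–Schwarz inequality, because $T\to\infty$ in probability and $E(U^2)\le2(n_1/n)^2$. Consequently $m(n_1)\sim n_1/n$ and $E(\varepsilon^2\mid S')\to2$, whereas $t(n_1,0)$, $\tau(\lambda_n)$ and both versions of $r(n_1,0)$ are $o(n_1/n)$.

**Remark 2** *Condition 3 for each separate $n$ does not imply the conclusion of Lemma 2.*

Take $n_1=1$ and $v_n=2(\log n)^{1/2}$. Let $|\beta_n|$ be zero with probability $1-2/n$, and otherwise $v_n$ plus a standard exponential variable. Since $G_n(v_n)\ge1/n$, we have $\lambda_n\ge v_n$, so $\tau(\lambda_n)=2\lambda_n\phi_1(\lambda_n)=o(1/n)$.

Write $M_n=E\max_i\varepsilon_i^2\sim2\log n$. On the event that all signal components vanish, the observation with the largest squared error is selected. Therefore

$$
n\,m(1)\ge(1-2/n)^nM_n-1\sim2e^{-2}\log n.
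$$

On the other hand, $n\,\mathrm{PE}(1)\le nE(\beta_n^2)+M_n=O(\log n)$. The ratio $\{m(1)-\tau(\lambda_n)\}/\mathrm{PE}(1)$ thus stays away from zero.
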